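# Constant-Factor Guarantees for Hierarchical Chromatic Correlation Clustering and Editing to Bounded Modular Width

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a hierarchical form of chromatic correlation clustering. The input is a complete graph whose edges carry categorical labels. A solution splits the objects into at most $k$ communities, assigns a label to every pair of communities, and continues inside each community to any depth. The goal is to minimize the number of mislabeled edges. With two labels, this is the problem of editing a graph to modular width at most $k$.

We give a deterministic polynomial-time constant-factor approximation for every fixed $k$ and every fixed set of labels. The result extends to every hereditary class of bounded modular width that is closed under substitution. It follows from a local-to-global theorem: if a partially labeled graph has $b$ unlabeled edges, and every vertex set of bounded size is consistent with some hierarchy, then a single hierarchy explains all but $O(b)$ edges.

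## Keywords

Approximation algorithms; Edge-labeled graphs; Hierarchical clustering; Modular width

## 1. INTRODUCTION

Chromatic correlation clustering [6] extends correlation clustering [4] to networks with categorical relations. It describes such a network by disjoint communities, each with one relation type. Anava, Avigdor-Elgrabli and Gamzu [2] gave the first constant-factor approximation for it, and proposed studying other variants of correlation clustering in the chromatic setting.

That model has a single level of communities, and all pairs of communities are related in the same, negative, way. We remove both restrictions. A company may consist of departments, which consist of teams, and two teams may be collaborators while two others are competitors. The appropriate model is a nested block model.

Constant-factor algorithms are known for fitting hierarchies to *numerical* data [7, 8, 9]. There, the label of an edge indicates the height at which its endpoints should meet. A categorical label carries no such information, since the same label can recur at arbitrarily many depths. We show that a constant factor is nevertheless achievable.

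### 1.1 Problem definition

An instance consists of a vertex set $V$, a set $L$ of $s$ colors, and a coloring $\chi:\binom V2\to L$. The negative color, if present, is an ordinary member of $L$.

Fix $k\ge2$. A *$k$-hierarchy* is a rooted tree with leaf set $V$ in which every internal node has between 2 and $k$ children. Each internal node carries a *pattern*, which assigns a color to every pair of its children. A pair $xy$ receives the color that the pattern at $\mathrm{lca}(x,y)$ assigns to the children containing $x$ and $y$. We identify nodes with their sets of leaves. A coloring obtained in this way has *width at most $k$*.

A *module* is a set that every outside vertex sees in a single color. Restriction to a subset does not increase width. A coloring whose vertices can be partitioned into at most $k$ modules, each of width at most $k$, has width at most $k$.

We allow the patterns to be restricted to a fixed family $\mathcal P$. This family must contain a two-point pattern and be closed under isomorphism and taking subpatterns. The *hierarchical chromatic correlation clustering* problem asks for a $\mathcal P$-hierarchy that disagrees with $\chi$ on as few pairs as possible. We denote this minimum by OPT.

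A *conflict* is a set of pairs such that no $\mathcal P$-hierarchy on their endpoints agrees with $\chi$ on all of them. Every solution errs on some pair of every conflict.

### 1.2 Our results

All constants below depend only on $k$ and $s$.

- **Approximation.** The problem has a deterministic polynomial-time $O(1)$-approximation (Theorem 2.2). For $s=2$, this covers edge editing to graphs of modular width at most $k$, and to each of their substitution-closed hereditary subclasses. The lowest case, $k=2$, is cograph editing.

- **Local repair.** There is a constant $K$ with the following property. If $b$ pairs are left blank and every $K$ vertices are consistent with a $k$-hierarchy, then one $k$-hierarchy disagrees with only $O(b)$ pairs (Theorem 2.1 and the last step of Algorithm 1).

- **Duality.** OPT is within a constant factor of the maximum number of disjoint conflicts on at most $K$ vertices each (Theorem 2.2).

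The constants are large, and the exponent of the running time depends on them. These results do not improve the ratio for the flat problem.

### 1.3 Related work

The ratio for chromatic correlation clustering has been improved from 4 [2] to $18/11+\varepsilon$ [15]. For correlation clustering, it is now slightly below $4/3$ [3].

Colorings of width 2 are the symbolic ultrametrics of Böcker and Dress [5]. With two colors they are the cographs, which describe orthology relations between genes [14]. Cograph editing is NP-hard [16] and has a polynomial kernel [10]. It can be approximated within a factor linear in the maximum degree [17]. Its weighted version is Unique-Games-hard to approximate within any constant [11]. Modular width was introduced as an algorithmic parameter in [13]. We know of no published constant-factor approximation for editing to modular width $k$, for any $k\ge2$.

We use several earlier ideas. Like Anava et al. [2], we modify the input before clustering it. Greedy packing of conflicts is standard in kernelization [18]. Our choice of pivots uses the double counting of Ailon, Charikar and Newman [1], in the deterministic form of van Zuylen and Williamson [19]. Ordering modules around a pivot by the strong components of a digraph comes from the exact decomposition algorithm of Ehrenfeucht, Gabow, McConnell and Sullivan [12].

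## 2. ALGORITHMS

We first reduce the problem to repairing a locally consistent partial coloring. We then split the vertices recursively by pivots and assemble a hierarchy bottom-up. Three difficulties arise.

- Errors may accumulate over an unbounded number of levels. We prevent this with an invariant, *cohesion*, that survives merging without any loss.
- When $k>2$, a vertex outside a subproblem may require a connected community to be kept in several pieces. We bound the number of pieces by a certified *rank*.
- Honoring such vertices creates errors that later subproblems could amplify. We control this with bounded counters and a potential function.

### 2.1 A reduction to local repair

A *partial coloring* $\varphi$ leaves some pairs *blank*. A *model* of $\Gamma\subseteq V$ is a $k$-hierarchy on $\Gamma$ that agrees with $\varphi$ on all non-blank pairs of $\Gamma$. We call $\varphi$ *$K$-consistent* if every set of at most $K$ vertices has a model. Sections 2.2 and 2.3 prove the following theorem.

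THEOREM 2.1. *For all $k$ and $s$, there are constants $f\le K$ and $C_1$ such that the following holds. Given a $K$-consistent partial coloring with $b$ blank pairs, one can compute in polynomial time an $f$-hierarchy that disagrees with at most $C_1b$ non-blank pairs.*

**Algorithm 1** Blank-and-Repair

1. Set $\varphi\leftarrow\chi$. While the non-blank pairs of some set of at most $K$ vertices form a conflict, make them all blank.
2. Compute an $f$-hierarchy $\psi$ using Theorem 2.1.
3. For each internal node of $\psi$, choose one leaf from each child, and a $\mathcal P$-hierarchy on these leaves that agrees with $\varphi$. Replace the node by this hierarchy, with each child in place of its chosen leaf. Use the choice that recolors the fewest pairs.

#### 2.1.1 Analysis

Let $\nu\le\mathrm{OPT}$ be the maximum number of pairwise disjoint conflicts on at most $K$ vertices each.

THEOREM 2.2. *Algorithm 1 runs in polynomial time and returns a $\mathcal P$-hierarchy with at most $2(C_1+1)\binom K2\nu$ disagreements. In particular, it is a constant-factor approximation.*

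PROOF. The conflicts found in step 1 are disjoint, so that step creates $b\le\binom K2\nu$ blanks. Afterwards, every set of at most $K$ vertices has a $\mathcal P$-hierarchy that agrees with $\varphi$. Hence steps 2 and 3 are well defined. Steps 1 and 3 take $|V|^{O(K)}$ time by enumeration.

Let $E$ be the set of pairs that are blank or on which $\psi$ disagrees with $\varphi$. Then $|E|\le(C_1+1)b$. Step 3 recolors the pairs between two children $Y,Y'$ only if their chosen leaves form a pair in $E$. For uniformly random leaves, the expected number of these recolored pairs is at most $|E\cap(Y\times Y')|$. Thus step 3 recolors at most $|E|$ pairs overall, and the final cost is at most $2|E|$. □

It is essential that a conflict need not contain all pairs of its vertices. Take two nonadjacent vertices $h,h'$ and $m$ paths $a_i\,h\,b_i\,h'\,d_i$. Every induced four-vertex path contains both $h$ and $h'$, so one pair meets all forbidden subgraphs for cographs. However, each of the $m$ five-vertex sets remains a conflict without the pair $hh'$. Hence $m$ edits are needed.

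### 2.2 The pivot tree

A *call* is a pair $(W,c)$ with $\emptyset\ne W\subseteq V$ and $c\in L$. The root call is $(V,c)$ for an arbitrary $c$. Each call chooses a *pivot* $p\in W$ and defines
$$W_a=\{x\in W:\varphi(px)=a\},\qquad U=W\setminus\bigcup_{a}W_a .$$
Its children are the calls $(W_a,a)$ with $W_a\neq\emptyset$. Vertices of $W_a$ have *type* $a$. Vertices of $U$, including $p$, are *untyped*. The call *settles* all pairs of $W$ that do not lie within a single $W_a$. Every pair is settled exactly once.

Having chosen $p$, we blank all pairs inside $U$. We also blank every pair $vx$ with $v\in U$, $x\in W_a$ and $\varphi(vx)\ne a$. Only pairs settled by this call are affected.

#### 2.2.1 Analysis

LEMMA 2.3. *The pivots can be chosen in polynomial time so that at most $2b$ new blanks are created.*

PROOF. Fix a call. For $p\in W$, let $\mathrm{new}(p)$ be the number of blanks that pivot $p$ would create. Let $\mathrm{old}(p)$ be the number of existing blanks that it would settle. There are two kinds of new blank $vx$.

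- The pair $pv$ is blank, and $xp,xv$ have different colors. Then pivot $x$ would settle $pv$. We charge the combination of pivot $x$ and blank $pv$, which is charged at most twice.
- Both $pv$ and $px$ are blank. Then pivot $v$ would settle $px$, because $p$ would be untyped. This combination is charged at most once.

No combination receives both kinds of charge. Hence $\sum_p\mathrm{new}(p)\le2\sum_p\mathrm{old}(p)$. Choose a pivot with $\mathrm{new}(p)\le2\,\mathrm{old}(p)$, and sum over all calls. □

From now on, $\varphi$ denotes the resulting partial coloring. It is $K$-consistent, has at most $3b$ blanks, and does not change again.

The *graph* of a call $(W,c)$ has vertex set $W$. Its edges are the non-blank pairs of color other than $c$. Connectivity in a call refers to this graph, and $B(r)$ denotes its ball of radius $r$ around the pivot.

A *witness* of a call is a vertex $w$ that lies in a sibling of that call or of one of its ancestors. Thus the pivot $q$ of some proper ancestor has one color $a$ to all of $W$ and another color to $w$. A vertex *splits* a set if it has two different colors to that set under $\varphi$.

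In a model, the *$q$-level* of $x$ is $\ell_q(x)=\mathrm{lca}(q,x)$. These levels are nested, and they satisfy
$$\ell_q(y)\subsetneq\ell_q(x)\ \Longrightarrow\ xy\text{ and }xq\text{ have the same color.}\tag{1}$$

LEMMA 2.4. *Let $q$ be the pivot of a proper ancestor of $(W,c)$. There is a vertex $q'$ such that, for every $X$ connected in $(W,c)$, the following holds in every model containing $X\cup\{q,q'\}$.*

*(i) All vertices of $X$ have the same $q$-level $N$.*

*(ii) Suppose the model contains a witness $w$, separated from $W$ by $q$, that splits $\{x,y\}\subseteq X$. Then $\mathrm{lca}(x,y)=\mathrm{lca}(X)=N$.*

*If $q$ has color $c$ to $W$, one can take $q'=q$.*

PROOF. Let $a$ be the color from $q$ to $W$. By (1), two vertices that have color $a$ to $q$ and a different color to each other have the same $q$-level. This proves (i) when $a=c$.

Otherwise, on the way from $q$'s call down to $(W,c)$, some call of color $a$ strictly below $q$'s call is followed by a call of another color. Let $q'$ be the pivot of that call of color $a$. It has color $a$ to $q$ and a different color to all of $W$. So every vertex of $X$ has the level of $q'$.

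For (ii), suppose that $x$ and $y$ lie in one child $Y$ of $N$. Then $q\notin Y$. If $w\in Y$, then $qw$ has color $a$. If $w\notin Y$, then $wx$ and $wy$ have the same color. Both are impossible. □

We call $q$ and $q'$ the *guards* of $w$ for this call.

### 2.3 A bottom-up repair procedure

Set
$$\mu=2k+2s,\qquad r_0=0,\quad r_{j+1}=2r_j+2,\qquad f_0=1,\quad f_{j+1}=1+k+4k\mu(f_j+1).$$
Let $R=r_{k+1}$ and $f=f_{k+1}$. Constants $\eta\in(0,1/3)$ and $\gamma_1\le\dots\le\gamma_{k+1}$ are fixed in Lemma 2.9, in terms of $k$ and $s$ only. We then take
$$K=\max\{f,\ \gamma_{k+1},\ (k+1)(3R+k+4)\}.$$
A last constant $M>1$ is fixed in Lemma 2.13. None of the other constants depends on $M$.

**Cohesion.** Each ordered pair $(w,x)$ has a counter $n(w,x)$, initially 0, and may be marked *erased*. Initially, exactly the blank pairs are erased.

A set $P$ is *cohesive* for $w$ if there is a color $a$ with the following property. Among the pairs $(w,x)$ with $x\in P$, the non-erased pairs of color other than $a$ are no more numerous than the erased pairs. Further erasures preserve cohesion. We say that a set $B$ *covers* $P$ if $|P\cap B|\ge(1-\eta)|P|$.

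**Invariants.** Calls are processed bottom-up. A call $(W,c)$ returns a complete coloring $\psi$ of $W$ of width at most $f$. It also returns a partition of $W$ into *units*, and a partition of each unit into *pieces*. These satisfy the following conditions.

- **(I1)** Pairs between different units have color $c$ in $\psi$. Every piece is a module of $\psi$.
- **(I2)** Every piece is cohesive for every witness of the call.
- **(I3)** Every unit has a *rank* $\rho\in\{0,\dots,k\}$ and at most $f_\rho$ pieces. Units of rank 0 are *simple*, and the others are *compound*. Each compound unit has a *home*, which is this call or a descendant reached through calls of color $c$ only. Different compound units have different homes. The ball $B(r_\rho)$ of the home is called the unit's ball. It covers each piece of the unit, and some witness of $(W,c)$ splits it.
- **(I4)** The home of a compound unit of rank $\rho$ has a $j$-certificate for every $1\le j\le\rho$.

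A *$j$-certificate* of a call consists of sets $X\subseteq\Gamma$ with $|\Gamma|\le\gamma_j$ such that:

- $X$ is connected in the call and contains its pivot;
- some witness splits $X$, and $\Gamma$ contains this witness and its guards;
- in every model of $\Gamma$, the set $X$ meets at least $j$ children of $\mathrm{lca}(X)$.

**The algorithm.** Consider a call $(W,c)$ with pivot $p$ whose children have been processed. The units returned by $(W_a,a)$ have type $a$. We regard each vertex of $U$ as an untyped simple unit.

*Step 1: activation.* A *block* is a product $P\times Q$ of pieces from two different sets among $U$ and the $W_a$. A pair in a block is *void* if it is erased in either direction. The block *has color $a$* if at least a $1-\eta$ fraction of its pairs are non-void and have $\varphi$-color $a$. A block with no color is *dirty*.

The following units, with their pieces and vertices, are *active*:

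- typed units of type other than $c$;
- units of type $c$ that have a block of some color other than $c$;
- untyped vertices in $B(2)$.

A *splitter* is a witness that splits $B(R)$. For each splitter $w$, let
$$n(w)=1+\max_{x\text{ active}}n(w,x),\qquad \omega(w)=M^{k+1-n(w)}.$$
For each active piece $P$, we also regard $\{w\}\times P$ as a block. Its void pairs are the erased pairs $(w,x)$. Pairs in this block have weight $\omega(w)$, while pairs inside $W$ have weight 1.

*Step 2: leaders.* Form a symmetric table on the pairs in blocks between active pieces, or between splitters and active pieces. The entry of a pair is the color of its block. It is empty if the block is dirty.

A *pass* over a class of units proceeds as follows. All vertices of a unit will have the same row. Scan the units in increasing order of the total weight of the empty entries in that row. A unit *follows* an earlier leader if it is compatible with one, and otherwise becomes a *leader*. Overwrite the row of each follower with that of its leader.

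First, run one pass on the active simple units of each type, and one on the active untyped vertices. Two rows are compatible if no column holds two different colors in them.

Next, replace each entry by the *set* of colors that the table holds between the two units concerned, or between the unit and the splitter. Then run one pass on the active compound units of each type. Now two rows are compatible if, in every column, one entry is empty or both are the same singleton.

Each leader owns some *parts*. A simple leader owns one part, consisting of itself and its followers. A compound leader owns each of its pieces as a part. If it has followers, it also owns their union, called its *follower part*.

Consider two parts from different sets among $U$ and the $W_a$, or a part and a splitter. We *prescribe* a color for them in two cases.

- If no follower part is involved, we prescribe the color of the block between the corresponding pieces of the leaders (or the splitter), provided that block has a color.
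- Otherwise, if exactly one color occurs on the blocks between the two leaders (or the leader and the splitter), we prescribe that color.

*Step 3: ordering.* For active typed units $A,A'$ of different types, write $A\to A'$ if some block between them has a color other than the type of $A$. Let $D$ be the digraph on the typed leaders with an arc $AA'$ whenever $A\ne A'$ and a $\to$-path of length 1 or 2 leads from $A$ to $A'$. The middle unit of the path need not be a leader.

A typed leader is *deep* if it reaches more than $2k$ leaders in $D$, counting itself. Otherwise it is *shallow*.

*Step 4: the core.* For $0\le i<k$, let $S_i$ consist of:

- the typed leaders that are deep or reach a leader of rank greater than $i$;
- the untyped leaders that have colored blocks to two such leaders of different types.

Call $S_i$ *safe* if no splitter has blocks of two different colors to pieces of its members. Let $\alpha$ be the least index for which $S_\alpha$ is safe. Lemma 2.11 shows that it exists.

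The *core* is the union of the parts owned by members of $S_\alpha$. The *new pieces* are the core, if nonempty, and all remaining parts.

*Step 5: coloring.* The typed members of $S_\alpha$ are closed under predecessors in $D$. Order the strong components of $D$ topologically, with these members first. Keep $\psi$ inside each $W_a$, and color the settled pairs as follows.

- Pairs inside $U$, and pairs with an inactive endpoint, get color $c$.
- Consider typed parts of different types. If their leaders lie in different strong components, use the type of the later one. Otherwise use the prescribed color, or $c$ if there is none.
- Between an untyped part and a typed part, use the type of the latter.

There is one exception. An untyped leader outside $S_\alpha$ has colored blocks to typed members of $S_\alpha$ of at most one type. All pairs between its part and the core get that type as their color, or $c$ if there is no such type.

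*Step 6: erasing.* For each splitter $w$ and each new piece $P$, choose a color that agrees with all colors prescribed between $w$ and parts in $P$. This is possible because $S_\alpha$ is safe. Erase every pair $(w,x)$ with $x\in P$ that has another color. Set $n(w,x)=n(w)$ for all active $x$.

*Step 7: detaching.* Every new piece that is not covered by $B(r_{\alpha+1})$ becomes a simple unit. All its pairs to other new pieces are recolored $c$. The remaining new pieces, if any, form one compound unit of rank $\alpha+1$ whose home is this call.

*Step 8: collapsing.* Consider each compound unit, new or inactive. If no witness of this call splits its ball, merge its pieces and make it simple. Return the new units together with the inactive units.

#### 2.3.1 Analysis

We assume the invariants for all proper descendants of $(W,c)$, and establish them for $(W,c)$. We begin with two properties of cohesion.

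LEMMA 2.5. *(i) Let $P_1,\dots,P_m$ be disjoint, cohesive for $w$, and each covered by a set $B$ that $w$ does not split. Then their union is cohesive for $w$.*

*(ii) If a fraction $\beta$ of a block is void, then at least a fraction $1-7\beta$ of the block consists of non-void pairs of one color.*

PROOF. (i) Let $a$ be the color of $w$ on $B$, chosen arbitrarily if there is none. It suffices to show that each $P_i$ is cohesive with this same color $a$. Suppose that $P_i$ is cohesive with a different color. Then its non-erased pairs of color $a$ are no more numerous than its erased pairs. These two groups together include all of $P_i\cap B$, so they have at least $2|P_i|/3$ members. Hence at least $|P_i|/3$ pairs are erased, while at most $|P_i|/3$ are non-erased and of another color.

(ii) Each row of the block has a color such that its non-void pairs of other colors are no more numerous than its void pairs. The same holds for each column. This follows from (I2), except when the row or column is a singleton or the block involves $U$. In those cases only one color occurs.

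Choose rows $x,x'$ and columns $y,y'$ independently and uniformly. Except with probability $2\beta+3\beta+2\beta$, the pairs $xy,xy',x'y'$ are non-void, the first two have the color of row $x$, and the last two have the color of column $y'$. So two independent pairs are non-void and equally colored with probability at least $1-7\beta$. The claim follows. □

LEMMA 2.6. *Every piece of an active unit of rank $\rho$ is covered by $B(r_{\rho+1})$, and hence by $B(R)$.*

PROOF. Only units of type $c$ need an argument. Such a unit has a piece with a block of color other than $c$. The other side of this block has a type other than $c$, since pairs between $W_c$ and $U$ are blank or have color $c$. Thus $B(2)$ covers that piece, which settles the case $\rho=0$.

If $\rho>0$, the unit's ball covers the same piece, so it meets $B(2)$. The graph of the unit's home is a subgraph of the current graph. Hence the unit's ball lies in $B(2r_\rho+2)$. □

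LEMMA 2.7. *Every splitter $w$ satisfies $n(w)\le k$.*

PROOF. Suppose otherwise, and trace the counter back through the successive calls in which the relevant vertices were active. This gives calls $\mathcal C_0,\dots,\mathcal C_k$, each a proper descendant of the next, such that:

- $w$ is a witness of all of them and a splitter of $\mathcal C_0$;
- some active piece of $\mathcal C_{i+1}$ is a union of active pieces of $\mathcal C_i$.

By Lemma 2.6, that piece is covered by the radius-$R$ balls of both calls. So consecutive balls intersect.

Let $p_i$ be the pivot of $\mathcal C_i$. Choose a set $X_i\ni p_i$ of at most $3R+1$ vertices, connected in $\mathcal C_i$, so that consecutive sets intersect and $w$ splits $X_0$. Let $q$ be the pivot that separates $w$ from these calls. Take a model containing all the $X_i$, the vertices $w$ and $q$, and the vertices $q'$ needed below.

By Lemma 2.4, all the $X_i$ have one common $q$-level $N$, and $X_0$ meets two children of $N$. Suppose that $X_i$ meets two children of $N$, and let $j>i$. Some vertex of $X_i$ has $p_j$-level $N$. By Lemma 2.4(i), all of them do. Thus $X_i$ avoids the child of $N$ that contains $p_j$. In particular, $X_{i+1}$ also meets two children of $N$.

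By induction, $p_0,\dots,p_k$ lie in $k+1$ different children of $N$. This is impossible. □

We next record what Step 2 achieves. A pair of the table is *lost* if its entry is empty at some time.

LEMMA 2.8. *(i) The total weight of lost pairs is at most $2s+2$ times the total weight of dirty blocks. For every pair that is not lost, a color is prescribed, and it is the color of the pair's own block.*

*(ii) Let $A,A'$ be two leaders of the same pass. They have pieces $P,P'$ whose blocks to some splitter, or to some active unit of another type, have different colors. If $A,A'$ are simple, the two blocks go to the same piece or splitter. If they are untyped, the blocks go to a splitter.*

*(iii) If the blocks in (ii) go to a unit, then $A$ and $A'$ are adjacent in $D$.*

PROOF. (i) A pass never increases the total weight of empty entries, and neither does the change to sets. That change creates no new empty entry. There are $2s+1$ passes, which gives the bound. Whenever a nonempty entry is overwritten by a nonempty entry, both consist of the same single color. This gives the second statement.

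(ii) The two rows were incompatible, so some column holds a color of one row and a different color of the other. At that time, the entries of both rows in this column describe their original blocks to one common piece, unit or splitter. An untyped column cannot distinguish two rows of the same type. A typed column cannot distinguish two untyped rows.

(iii) Let $A,A'$ have type $a$, and let the other unit $H$ have type $a'\ne a$. Let the two colors be $d\ne d'$. Then either $d\ne a$ and $d'\ne a'$, or $d'\ne a$ and $d\ne a'$. In the first case $A\to H\to A'$, and in the second $A'\to H\to A$. □

The next lemma lets us reason about a bounded number of leaders as if the input had no errors. Put $t=(2k+1)^2\mu$.

LEMMA 2.9. *Let $\mathcal A$ be a set of at most $t$ leaders, and let $1\le j\le k$. There are sets $X\subseteq\Gamma$ with $|\Gamma|\le\gamma_{j+1}$, where $X$ is connected in the call and contains $p$ and a vertex $x_P$ of every piece $P$ of a member of $\mathcal A$. Every model of $\Gamma$ has the following properties, where $N=\mathrm{lca}(X)$.*

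*(a) The vertices $x_P$ of a member $A$ have a common $p$-level $\ell(A)\subseteq N$. If $AA'$ is an arc of $D$ within $\mathcal A$, then $\ell(A)\subseteq\ell(A')$. We call $A$ "top" if $\ell(A)=N$.*

*(b) Suppose a splitter has blocks of different colors to pieces $P,Q$ of members of $\mathcal A$. Then some splitter, contained in $\Gamma$ with its guards, splits $\{x_P,x_Q\}$. These two vertices lie in different children of $N$, so at least one of the members concerned is top.*

*(c) At most $2k$ typed members have the same level.*

*(d) If a top untyped member has colored blocks to two typed members of different types, then one of these two is top.*

*(e) If a member of rank at least $j$ is top, then $X$ meets at least $j+1$ children of $N$.*

PROOF. *Construction.* We add the following to $\mathcal A$:

- for each arc of $D$ within $\mathcal A$, a middle unit if one is needed;
- for each two simple leaders of the same type, the unit from Lemma 2.8(ii), if there is one;
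- for each two pieces of members of $\mathcal A$, a splitter with differently colored blocks to them, if there is one.

The total number of pieces and splitters involved is at most a constant $m$ that depends only on $t$ and $f$. Fix $\eta=1/(4m^2)$.

Choose $x_P$ uniformly from each piece involved. With positive probability, three things hold together. Every colored block among the chosen pieces and splitters shows its color on the chosen pair. Every $x_P$ lies in $B(R)$. Every $x_P$ from a compound unit lies in that unit's ball. Fix such a choice.

For each compound unit $A$ involved, let $p_A$ be the pivot of its home. By (I3), some witness $w_A$ of the child call containing $A$ splits two vertices $y_A,y_A'$ of $A$'s ball. Let $Y_A$ consist of shortest paths, in the home, from $p_A$ to $y_A$, to $y_A'$, and to the vertices $x_P$ of $A$. If $A$ has rank at least $j$, also include the connected set $X_A$ of its $j$-certificate.

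Let $X$ consist of $p$, all the $Y_A$, and shortest paths from $p$ to all the $x_P$. This set is connected in the current call. Indeed, if $A$ has type $c$, then $Y_A$ is connected there and contains some $x_P$. Otherwise all of $Y_A$ is adjacent to $p$.

Let $\Gamma$ consist of $X$, the certificates used, the chosen splitters, the witnesses $w_A$, and their guards for the calls concerned. Then $|\Gamma|\le\gamma+m\gamma_j$, where $\gamma$ depends only on $m$ and $R$. We define $\gamma_1=2R+4$ and $\gamma_{j+1}=\gamma+m\gamma_j$.

*(a)* By Lemma 2.4(i), each $Y_A$ has a single $p$-level. Thus every unit involved has a level. By (1), the relation $A\to A'$ implies $\ell(A)\subseteq\ell(A')$.

*(b)* Apply Lemma 2.4(ii) to $X$.

Before continuing, we show that every compound unit $A$ involved satisfies
$$\mathrm{lca}(Y_A)=\ell(A).\tag{2}$$
If $w_A\in W$, then $p$ separates $w_A$ from $A$, and (2) follows from Lemma 2.4(ii). Otherwise $w_A$ is a witness of the current call. Applying that lemma to $X$ then gives $\mathrm{lca}(y_A,y_A')=N$. Since $Y_A\subseteq\ell(A)\subseteq N$, we again obtain (2).

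*(c)* Fix a level $\ell$. Vertices of this level with different types lie in different children of $\ell$.

Consider two simple leaders of the same type at this level. By Lemma 2.8(ii), their chosen vertices are split by a splitter or by a vertex $z$ of another type. In the first case, (b) puts them in different children of $\ell$. In the second case, a child containing both would also contain $z$, contrary to its type. So there are at most $k$ simple typed leaders at this level.

Now consider compound leaders $A,A'$ of the same type $a$ at this level. Their homes are different calls on one chain of calls of color $a$. We may therefore assume that $p_{A'}$ has color $a$ to all of $Y_A$. By (2), some edge of $Y_A$ leads from the child of $\ell$ containing $p_A$ to a vertex $z$ outside that child. This edge has a color other than $a$. If $p_{A'}$ were in the same child, then $p_{A'}z$ would have that color too, which is impossible. So the pivots of the compound leaders lie in different children, and there are at most $k$ of them.

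*(d)* If neither typed member is top, both lie in the child of $N$ containing $p$. The untyped vertex lies outside this child, so it sees them in one color. But its colors to them are their types, which differ.

*(e)* Let $A$ be this member. A witness of its home splits a pair in $X_A\subseteq Y_A$. Lemma 2.4(ii) and (2) give $\mathrm{lca}(X_A)=\mathrm{lca}(Y_A)=N$. Hence $X_A$ meets at least $j$ children of $N$. None of them contains $p$, because $X_A$ has $p$-level $N$. Since $p\in X$, the claim follows. □

LEMMA 2.10. *There are at most $k$ untyped leaders and at most $4k\mu$ shallow leaders. Every strong component of $D$ has at most $2k$ leaders.*

PROOF. By Lemmas 2.8(ii) and 2.9(b), any $k+1$ untyped leaders would lie in different children of one node. This is impossible.

Next, suppose that $D$ has an independent set of size $\mu+1$, and apply Lemma 2.9 to it. By Lemma 2.8, any two of its members from the same pass are distinguished by a splitter. By (b), each of the $2s$ typed passes therefore contributes at most one member that is not top. By (c), at most $2k$ members are top. This contradiction shows that independent sets of $D$ have size at most $\mu$.

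Shallow leaders have out-degree below $2k$. The underlying graph on them is therefore colorable with $4k$ colors, and there are at most $4k\mu$ of them.

Finally, suppose that a strong component has more than $2k$ leaders. Put $\Lambda=(2k+1)\mu$. If all distances in the component are below $\Lambda$, then any $2k+1$ of its leaders lie on a closed walk through at most $t$ leaders. Otherwise, take a shortest path of length $\Lambda$, and consider its $\mu+1$ vertices at positions divisible by $2k+1$. Two of them are adjacent, necessarily by a backward arc.

In both cases there is a closed walk through more than $2k$ and at most $t$ leaders. By (a), they all have the same level. This contradicts (c). □

LEMMA 2.11. *If $S_i$ is not safe, then the call has an $(i+2)$-certificate. In particular, $S_{k-1}$ is safe.*

PROOF. Take the one or two members of $S_i$ to which some splitter has differently colored blocks. For each untyped one, add two typed members of different types that caused its inclusion in $S_i$. This gives at most four typed members, which we call seeds.

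From each seed, run a breadth-first search in $D$. Add the first $2k+1$ leaders found, or all of them if there are fewer. The resulting set has at most $2+4(2k+1)\le t$ leaders. Apply Lemma 2.9 with $j=i+1$.

In every model, (b) and (d) show that some seed is top. By (a), all leaders found from this seed are top. By (c), the seed is not deep. Since it belongs to $S_i$, its search found a leader of rank at least $i+1$. By (e), the set $X$ meets at least $i+2$ children of $\mathrm{lca}(X)$. Together with (b), this shows that $(X,\Gamma)$ is an $(i+2)$-certificate.

A $(k+1)$-certificate cannot exist, because its set $\Gamma$ has a model and no node has $k+1$ children. □

LEMMA 2.12. *Step 5 agrees with all prescribed colors inside $W$. The call returns a coloring of width at most $f$ and satisfies (I1)–(I4).*

PROOF. A prescribed color is always the color of a block between the two leaders. Suppose they are typed, and $A'$ lies in a later strong component than $A$. Then $A'\not\to A$, so all their colored blocks have the type of $A'$. A colored block between an untyped and a typed leader has the type of the latter. In both cases Step 5 uses this color, including in its exception. Within a strong component, it uses the prescribed colors by definition.

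*Modules and width.* A typed part is a piece or a union of whole units, so it is a module within its $W_a$. Step 5 makes every part a module of $W$. A typed part outside the core sees the whole core in its own type. An untyped part outside the core sees it in one color, by the exception. Inactive vertices see it in color $c$. Hence the core is a module too.

To build the core, start with its untyped vertices, which are monochromatic. Then add the strong components in order. Each component contributes at most $2k(f_k+1)$ parts, and each of these sees everything added earlier in one color. So the core has width at most $f$.

Typed leaders outside $S_\alpha$ are shallow and have rank at most $\alpha$. By Lemma 2.10, the number of new pieces is at most
$$1+k+4k\mu(f_\alpha+1)=f_{\alpha+1}\le f.$$
Step 7 keeps the new pieces modules, and gives color $c$ to all pairs between different units. This proves (I1) and the width bound.

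*Cohesion.* After Step 6, a splitter has only one non-erased color on each new piece. For every other witness, Lemma 2.5(i) applies with $B=B(R)$. The same lemma applies to the merges in Step 8, using the unit's ball. This proves (I2).

*Ranks.* Lemma 2.11 gives $\alpha+1\le k$. The rest of (I3) follows from Steps 7 and 8 and the count above.

For $2\le j\le\alpha+1$, the set $S_{j-2}$ is unsafe, so Lemma 2.11 supplies a $j$-certificate. If the new unit remains compound after Step 8, a witness splits its ball. Paths from $p$ to two split vertices, together with the witness and its guards, form a 1-certificate. This proves (I4). □

It remains to bound the cost. Define the potential
$$\Phi=\sum M^{k+1-n(w,x)},$$
where the sum is over the erased ordered pairs whose settling call has not yet been processed. By Lemma 2.7, every term is at least $M$. The *current cost* is the number of non-blank pairs inside processed calls on which $\psi$ differs from $\varphi$.

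LEMMA 2.13. *For a suitable constant $M$, processing a call does not increase the sum of the current cost and $\Phi$.*

PROOF. Let $\Delta$ be the total weight of void pairs in all blocks of the call. The *target* of a pair in a block is the color chosen for it in Step 5 or Step 6. Call the pair *mismatched* if it is void or its $\varphi$-color differs from its target.

By Lemma 2.5(ii), dirty blocks have total weight at most $7\Delta/\eta$. By the same lemma, the pairs of colored blocks that are void or deviate from the block's color have total weight at most $7\Delta$.

By Lemmas 2.8(i) and 2.12, a table pair that is not lost has its block's color as its target. A colored block with an inactive side has color $c$, which is also its target. Hence mismatched pairs have total weight at most $C_0\Delta$, where
$$C_0=7+7(2s+3)/\eta .$$

Now consider Step 7. By Lemma 2.6, an uncovered new piece $P$ must be the core or a follower part of type $c$. More than $\eta|P|$ of its vertices lie outside $B(2)$. These vertices have type $c$. Their pairs to $W\setminus W_c$ are all blank or of color $c$.

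Suppose that Step 7 changes the color between $P$ and another new piece $Q$. Step 5 already uses color $c$ between the core and every new piece of type $c$ outside it. It also uses color $c$ between a follower part of type $c$ and the rest of $W_c$. So $Q\subseteq W\setminus W_c$, and more than an $\eta$ fraction of $P\times Q$ is mismatched. Thus Step 7 recolors at most $C_0\Delta/\eta$ pairs.

Finally, we account for $\Phi$. Remove from it the terms of all pairs in blocks of this call. A void pair inside $W$ contributed at least $M$. A void pair $(w,x)$ with a splitter contributed at least $M\omega(w)$, since $n(w,x)<n(w)$. So at least $M\Delta$ is removed.

The only terms put back are those of the mismatched splitter pairs, each with value $\omega(w)$. These terms and the added cost total at most $(1+1/\eta)C_0\Delta$. It therefore suffices to take $M=(1+1/\eta)C_0$. □

We can now prove the repair theorem.

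PROOF OF THEOREM 2.1. By Lemma 2.12, the root call returns an $f$-hierarchy. Initially the current cost is zero and $\Phi\le 6M^{k+1}b$. By Lemma 2.13, the final cost is at most this amount. Adding the at most $2b$ pairs blanked in Lemma 2.3 gives $C_1=6M^{k+1}+2$.

There are at most $|V|$ calls, and each takes polynomial time. Models and certificates appear only in the analysis. □

## 3. CONCLUSIONS

We showed that categorical relations can be fitted by a hierarchy of bounded branching and unbounded depth with only a constant-factor loss. Up to the same kind of factor, the optimal cost is determined by conflicts of bounded size.

Several questions remain. Our ratio depends on the number of colors, whereas the ratios for the flat problem do not. Our proof uses the symmetry of the relations, so it does not cover directed data. It would also be interesting to handle hereditary classes that are not closed under substitution, and to obtain constants and running times suitable for practice.

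## 4. REFERENCES

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: Ranking and clustering. *J. ACM*, 55(5), 2008.

[2] Y. Anava, N. Avigdor-Elgrabli, and I. Gamzu. Improved theoretical and practical guarantees for chromatic correlation clustering. In *WWW*, 2015.

[3] S. Azizeddin and E. Kipouridis. Correlation clustering beyond the integrality gap of the cluster LP. arXiv:2612.40007.

[4] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56, 2004.

[5] S. Böcker and A. Dress. Recovering symbolically dated, rooted trees from symbolic ultrametrics. *Adv. Math.*, 138, 1998.

[6] F. Bonchi, A. Gionis, F. Gullo, and A. Ukkonen. Chromatic correlation clustering. In *KDD*, 2012.

[7] M. Charikar and R. Gao. Improved approximations for ultrametric violation distance. In *SODA*, 2024.

[8] V. Cohen-Addad, D. Das, E. Kipouridis, N. Parotsidis, and M. Thorup. Fitting distances by tree metrics minimizing the total error within a constant factor. In *FOCS*, 2021.

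[9] V. Cohen-Addad, C. Fan, E. Lee, and A. de Mesmay. Fitting metrics and ultrametrics with minimum disagreements. In *FOCS*, 2022.

[10] C. Crespelle, R. Pellerin, and S. Thomassé. A quasi-quadratic vertex-kernel for cograph edge editing. *Discrete Appl. Math.*, 2024.

[11] R. Dondi, M. Lafond, and N. El-Mabrouk. Approximating the correction of weighted and unweighted orthology and paralogy relations. *Algorithms Mol. Biol.*, 12:4, 2017.

[12] A. Ehrenfeucht, H. Gabow, R. McConnell, and S. Sullivan. An $O(n^2)$ divide-and-conquer algorithm for the prime tree decomposition of two-structures and modular decomposition of graphs. *J. Algorithms*, 16, 1994.

[13] J. Gajarský, M. Lampis, and S. Ordyniak. Parameterized algorithms for modular-width. In *IPEC*, 2013.

[14] M. Hellmuth, M. Hernandez-Rosales, K. Huber, V. Moulton, P. Stadler, and N. Wieseke. Orthology relations, symbolic ultrametrics, and cographs. *J. Math. Biol.*, 66, 2013.

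[15] D. Lee, C. Fan, and E. Lee. 1.64-approximation for chromatic correlation clustering via chromatic cluster LP. arXiv:2507.15417.

[16] Y. Liu, J. Wang, J. Guo, and J. Chen. Complexity and parameterized algorithms for cograph editing. *Theor. Comput. Sci.*, 461, 2012.

[17] A. Natanzon, R. Shamir, and R. Sharan. Complexity classification of some edge modification problems. *Discrete Appl. Math.*, 113, 2001.

[18] C. Paul, A. Perez, and S. Thomassé. Conflict packing: an unifying technique to obtain polynomial kernels for editing problems on dense instances. arXiv:1101.4491.

[19] A. van Zuylen and D. Williamson. Deterministic pivoting algorithms for constrained ranking and clustering problems. *Math. Oper. Res.*, 34(3), 2009.
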